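# The Training Error Curve Does Not Suffice for Model Selection in the Intervals Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns, Mansour, Ng and Ron (1997) compared model selection methods on the problem of fitting boolean step functions. They also proved a lower bound for monotone penalty-based methods, but its proof leaves this problem and relies on parity functions. We prove a lower bound within the step function problem itself. It holds for every *curve-based* algorithm, which may use the entire training error curve but nothing else about the sample. We assume uniform inputs, noise-free labels, and a training error minimizer whose every constant piece contains a sample point. The hard targets depend on the sample size $m$.

- There are two distributions over targets whose training error curves are at total variation distance $o(1)$, but which call for different complexities.
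- If the complexity is limited to $\alpha m$ for a fixed $\alpha\in(0,1]$, then for large $m$ the best worst-case regret of a curve-based algorithm is $\Theta(\sqrt{\alpha})$. Always choosing the largest model achieves this order.
- Hold-out cross validation with a small enough test fraction beats any given curve-based algorithm by $\Omega(\sqrt\alpha)$, with constant probability, on some target.

**Keywords:** model selection, complexity regularization, cross validation, lower bounds, box-ball system

## 1. Introduction

Many model selection algorithms decide how complex a hypothesis should be by looking at how the training error falls as complexity grows. Some add a fixed penalty to this curve. Others calibrate a penalty from its slope, or search it for an elbow. We ask whether the curve contains the information that these algorithms need.

Kearns, Mansour, Ng and Ron (1997), henceforth KMNR, studied the *intervals problem*, in which the complexity of a boolean function on $[0,1]$ is its number of label alternations. Each penalty they tried failed at some sample size, and they asked whether another penalty could avoid these failures. Their Theorem 6 gives two problems such that every monotone penalty-based rule fails on at least one. That theorem leaves two gaps. First, one of its problems uses parity functions, whose learning curves the authors acknowledge may be atypical, so it says nothing against a penalty designed for intervals. Second, its two training error curves look entirely different, so it says nothing against an algorithm that examines the shape of the curve.

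Later methods make use of both freedoms. Rademacher penalties adapt to the hypothesis class (Koltchinskii, 2001; Bartlett, Boucheron & Lugosi, 2002). The slope heuristics and elbow rules adapt to the observed curve (Birgé & Massart, 2007; Lavielle, 2005; Arlot, 2019). The closest later lower bound we know is due to Arlot (2010), who shows that penalties depending only on dimension lose a constant factor in heteroscedastic regression. There many models share a dimension, and even the best choice of dimension is suboptimal. That mechanism is absent when, as here, there is one candidate per complexity.

We close both gaps. We fix the intervals problem and vary only the target. We obtain two problems whose training error curves cannot be distinguished by any test, although a choice that is safe in one is harmful in the other. The resulting lower bound is tight up to a constant factor for every fixed ratio of maximum complexity to sample size.

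The construction rests on a connection with the box-ball system of Takahashi and Satsuma (1990). The decrements of the training error curve are the soliton sizes of the sorted label sequence. For Markov label sequences the soliton densities are known in closed form (Kuniba, Misguich & Pasquier, 2020; see also Ferrari & Gabrielli, 2020). We show that these formulas satisfy an exact linear relation. It expresses the curve of a target that resembles noise as a signed combination of the curves of sparse targets. The final step is the standard comparison of two priors (Tsybakov, 2009).

### Outline of the Paper

Section 2 gives definitions and Section 3 states the results. Section 4 describes the training error curve of a fixed sample. Section 5 constructs the two problems and shows that their curves agree. Section 6 shows that their generalization errors do not. Section 7 completes the proofs, and Section 8 concludes. Two lemmas on fluctuations are proved in the Appendix.

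## 2. Definitions

The target $f$ is a boolean step function on $[0,1]$. The sample $S$ consists of $m$ independent uniform inputs, labeled by $f$ without noise. The class $F_d$ contains the boolean functions with at most $d$ alternations. A learning algorithm $L$ returns $\tilde h_d=L(S,d)\in F_d$, with training error $\hat\epsilon(d)$ and generalization error $\epsilon(d)$.

We call $L$ *admissible* if it minimizes training error over $F_d$ and every maximal constant piece of its output contains a sample point. Subject to this, ties may be broken and alternations placed arbitrarily. The algorithm in the experiments of KMNR is admissible.

The *training error curve* is $(\hat\epsilon(0),\dots,\hat\epsilon(m))$. A *curve-based algorithm with budget* $\alpha\in(0,1]$ is any map, possibly randomized, from the curve to a complexity $\tilde d\le\alpha m$. It may depend on $m$, $\alpha$ and $L$. Its *regret* is

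$$\epsilon(\tilde d)-\min_{d\le \alpha m}\epsilon(d).$$

The budget $\alpha=1$ is no restriction, since $m$ alternations fit any sample.

Every rule $\operatorname{argmin}_d G(\hat\epsilon(d),d/m)$ is curve-based, whether or not $G$ is monotone. So are elbow rules and the slope heuristics with a penalty shape depending on $d$. So is global Rademacher penalization, because the Rademacher complexity of $F_d$ on $m$ distinct points does not depend on the sample.

The *level* of a complexity $d$ records how many mistakes its last interval removes. With $j=\lfloor d/2\rfloor$, put

$$\mathrm{lev}(d)=\max\{1,\ m(\hat\epsilon(2j-2)-\hat\epsilon(2j))\},$$

and put $\mathrm{lev}(d)=\infty$ if $j=0$. The level can be read from the curve.

Cross validation (CV) with test fraction $\gamma$ runs $L$ on the first $(1-\gamma)m$ examples for each $d\le\alpha m$. It outputs the hypothesis with least error on the remaining examples. We write $\epsilon_{\rm CV}$ for the generalization error of this hypothesis.

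All asymptotic statements are for $m\to\infty$ with $\alpha$ and $\gamma$ fixed. "With high probability" means with probability $1-o(1)$, uniformly in $L$.

## 3. A Lower Bound for Curve-Based Algorithms

The first theorem describes the two problems. Throughout this section $\lambda>0$ is an absolute constant and $L$ is any admissible algorithm.

**THEOREM 1** *Fix $\alpha\in(0,1]$. There is an integer $k_0$ and, for each large $m$, a pair of distributions over targets, called Problems 1 and 2, with the following properties.*

1. *The laws of the training error curve in the two problems are at total variation distance $o(1)$.*
2. *In Problem 1, with high probability, every $d\le\alpha m$ with $\mathrm{lev}(d)\le k_0$ has $\epsilon(d)\ge\epsilon(0)+2\lambda\sqrt\alpha$.*
3. *In Problem 2, with high probability, there is a $d^*\le\alpha m$ such that every $d$ with $\mathrm{lev}(d)>k_0$ has $\epsilon(d)\ge\epsilon(d^*)+2\lambda\sqrt\alpha$.*

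Thus an algorithm must stop adding intervals early in Problem 1 and must not do so in Problem 2, and it sees the same evidence in both.

**THEOREM 2** *Fix $\alpha\in(0,1]$ and let $m$ be large. For every curve-based algorithm with budget $\alpha$, there is a target on which its regret is at least $\lambda\sqrt\alpha$ with probability at least $1/3$. Conversely, the choice $\tilde d=\lfloor\alpha m\rfloor$ has expected regret $O(\sqrt\alpha)$ on every target.*

In the worst case, then, reading the curve gains at most a constant factor over ignoring it. For $\alpha=1$ we obtain a constant lower bound, as in Theorem 6 of KMNR, with a single class sequence and without monotonicity.

The difficulty comes from the restriction to the curve, as the next result shows.

**THEOREM 3** *For each $\alpha\in(0,1]$ there is a $\gamma_0>0$ such that the following holds for every fixed $\gamma\in(0,\gamma_0)$ and all large $m$. For every curve-based algorithm with budget $\alpha$, there is a target on which $\epsilon(\tilde d)\ge\epsilon_{\rm CV}+\lambda\sqrt\alpha$ with probability at least $1/3$.*

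## 4. The Training Error Curve of a Fixed Sample

Sort the sample, and let $y_t=+1$ if the $t$-th label is 1 and $y_t=-1$ otherwise. A *stretch* is a set of consecutive indices, and its *sum* is the sum of its $y_t$. Let $A(j)$ be the largest total sum of $j$ disjoint, possibly empty, stretches.

The function $A$ is concave. Indeed, $A(j)$ is the maximum weight of a flow of value $j$ that may enter and leave anywhere along a path whose edges have capacity 1 and weights $y_t$. This linear program has an integral optimum. Hence the *sizes* $g_j=A(j)-A(j-1)$ are nonincreasing nonnegative integers, and they add up to the number of ones in the sample.

Let $n_k$ be the number of sizes equal to $k\ge1$, and $N_k$ the number that are at least $k$. For $k\ge0$ define

$$\Gamma_k=\max_j\,(A(j)-kj)=\sum_j (g_j-k)_+ .$$

Then $N_k=\Gamma_{k-1}-\Gamma_k$ and $n_k=N_k-N_{k+1}$.

The *value* of a family of disjoint stretches is its total sum minus $k$ for each stretch. A hypothesis is *$k$-optimal* if its constant pieces all contain sample points and its positive intervals cut out a family of value $\Gamma_k$. The sample is *padded* if every nonempty prefix and suffix has negative sum.

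**LEMMA 1** *Suppose the sample is padded, and let $j=\lfloor d/2\rfloor$. Then $m\hat\epsilon(d)=\sum_{i>j}g_i$, and $\tilde h_0=\tilde h_1\equiv0$. Moreover, $\tilde h_d$ is $k$-optimal for every integer $k\ge1$ with $g_{j+1}\le k\le \mathrm{lev}(d)$.*

**Proof:** If the first or last piece of a hypothesis is positive, making it negative lowers the training error and adds no alternation. So $\tilde h_d$ has at most $j$ positive intervals, and their stretches have total sum $A(j)$. This gives the first two claims.

If $g_j\ge1$, there are exactly $j$ intervals, and $j$ maximizes $A(i)-ki$ when $g_{j+1}\le k\le g_j$. If $g_j=0$, then $\tilde h_d$ fits the sample with one interval per run of ones, and it is 1-optimal. □

Thus the curve of a padded sample is determined by the counts $(n_k)$.

To compute these counts we use the carrier of the box-ball system (Takahashi & Matsukidaira, 1997). For a fixed $k$, define the *load* by

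$$B_0=0,\qquad B_t=\min\{k,\max\{0,B_{t-1}+y_t\}\}.$$

For a point $x$ in the gap between sample points $t$ and $t+1$, put $R'=B_t$. Let $R$ be the load obtained by reading the labels to the right of $x$ from right to left.

**LEMMA 2**

(a) *$\Gamma_k$ is the number of $t$ with $B_{t-1}+y_t=k+1$. This occurs exactly when the sums $y_t,\ y_t+y_{t-1},\dots$ reach $k+1$ before they reach $0$ or a negative value.*

(b) *For $1\le j\le k$, we have $B_t\ge j$ exactly when these sums reach $j$ before $j-k-1$.*

(c) *A $k$-optimal hypothesis is identically 1 on every gap with $R+R'>k$, and identically 0 on every gap with $R+R'<k$.*

**Proof:** Let $P_t$ be the best value within the first $t$ labels. Let $Q_t$ be the best value when the last stretch, possibly empty, ends at $t$. Then

$$Q_t=\max\{Q_{t-1}+y_t,\ P_{t-1}-k\},\qquad P_t=\max\{P_{t-1},Q_t\}.$$

By induction $Q_t=P_t-k+B_t$. Also $P_t$ increases, by one, exactly when $B_{t-1}+y_t=k+1$.

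For $1\le j\le k$, the condition $B_t\ge j$ is equivalent to $B_{t-1}\ge j-y_t$. Iterate this until the threshold becomes $0$, where the condition is true, or $k+1$, where it is false. It is also false if the sequence ends first. This proves (a) and (b).

For (c), let $P$ and $P'$ be the best values on the two sides of the gap. The best family with no stretch crossing the gap has value $P+P'$. The best family with a stretch touching the gap, where the part on either side may be empty, has value $P+P'+R+R'-k$. Comparing the two proves the claim. □

We also need the following additivity property. Suppose that the ones of the sample lie in pieces within which every stretch has sum at most $s$, and that consecutive pieces are separated by at least $s$ zeros. A stretch meeting several pieces can then be cut down to any one of them without decreasing its sum. Hence $\Gamma_k$ and $n_k$ are the sums of their values on the pieces.

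## 5. Two Problems with the Same Curve

From now on we rescale the domain to $[0,m]$. All our targets vanish outside a central window of length $\mu\le m/10$, so the sample is padded with high probability.

It is convenient to replace the sample in the window by a Poisson process of rate 1. The true law of the points in the window has density

$$\Pr[\mathrm{Poi}(m-\mu)=m-i]\,/\,\Pr[\mathrm{Poi}(m)=m]\le2$$

with respect to the Poisson law, where $i$ is the number of points. So high-probability statements about the window transfer from the Poisson model to the true sample.

### Telegraph Blocks

For $0<\sigma<q<1$, let

$$\pi=\frac{\sigma}{1+\sigma},\qquad \kappa=\frac{(1+\sigma)(1-q)}{q-\sigma}.$$

Consider the stationary random function that is redrawn at the points of a Poisson process of rate $\kappa$, taking the value 1 with probability $\pi$ each time. A *$(\sigma,q)$-block of weight $w$* is its restriction to an interval of length $w(1+\sigma)/(1-\sigma)$.

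The labels of the sample points form a stationary reversible Markov chain with second eigenvalue $r=1/(1+\kappa)\le q$. The probabilities of repeating a 0 and a 1 are, respectively,

$$v=\frac{1-\sigma}{1-\sigma q},\qquad u=qv .$$

They satisfy $1-v=\sigma(1-u)$. Given $f(x)$, the labels read to the left and to the right of $x$ are independent copies of this chain started from $f(x)$.

**LEMMA 3** *Consider the stationary process on the whole line. For $k\ge1$ put*

$$Z=1-\sigma q^k,\qquad p(j)=\frac{q^j(1-q)}{Z},\qquad \chi=\frac{1-\sigma}{1-q}.$$

*Given $f(x)$, the loads $R$ and $R'$ are independent. Their common law is $p_+$ if $f(x)=1$ and $p_-$ if $f(x)=0$, where*

$$p_+(j)=p(j)\ \ (0\le j<k),\qquad p_+(k)=\chi\, p(k),$$
$$p_-(0)=\chi\, p(0),\qquad p_-(j)=(\sigma/q)\,p(j)\ \ (1\le j\le k).$$

*Given $f(x)=1$, the partial sums read from $x$ in a given direction ever reach $j\ge1$ with probability at most $q^j$. Finally, for $k\ge0$, the event in Lemma 2(a) has probability*

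$$\frac{1-\sigma}{1+\sigma}\cdot\frac{\sigma q^k}{1-\sigma q^k}. \tag{1}$$

**Proof:** Let $Y_i$ be the sum of the first $i$ signs read from $x$. Multiply $q^{-Y_i}$ by $q/\sigma$ if the current state is 1, and by 1 otherwise. The identities $u=qv$ and $1-v=\sigma(1-u)$ show that the result is a martingale. Optional stopping and Lemma 2(b) give, for $1\le j\le k$,

$$\Pr[R\ge j\mid f(x)=1]=\frac{q^j-\sigma q^k}{Z},\qquad \Pr[R\ge j\mid f(x)=0]=\frac{\sigma q^{j-1}-\sigma q^k}{Z}. \tag{2}$$

Taking differences gives $p_\pm$. The maximal inequality for the martingale gives the bound $q^j$. The event in Lemma 2(a) has probability $\pi p_+(k)$ for $k\ge1$ and $\pi$ for $k=0$, which is (1). □

Formula (1) is equivalent to Equation (3.24) of Kuniba, Misguich and Pasquier (2020). It says that a block of weight $w$ has $\Gamma_k\approx w\sigma q^k/(1-\sigma q^k)$.

### The Construction

Fix $K=1000$ and $c=1/K$. Let $a\in(0,1/4]$ be a small absolute constant, to be chosen in Section 6. Put

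$$U=\frac{ca\,m}{100},\qquad \theta=\min\Big\{1,\sqrt{\alpha m/U}\Big\},\qquad W=\theta U,\qquad \rho=e^{-\theta},\qquad b=e^{-a\theta}.$$

Note that $\theta\ge\sqrt\alpha$ does not depend on $m$. Also $\theta W\le\alpha m$, with equality if $\theta<1$.

Define $z_1,z_2,\dots$ recursively by

$$\sum_{n\mid j}z_n\,c^{\,j/n-1}=b^{\,j}\qquad(j\ge1). \tag{3}$$

**LEMMA 4** *We have $z_1=b$, $|z_n|\le2$ and $\sum_n|z_n|\le 2/(a\theta)$. Also $z_n>0$ for all $n\le1/(a\theta)$. For every $k\ge0$,*

$$\frac{b\rho^{k+1}}{1-b\rho^{k+1}}=\sum_{n\ge1}\frac{z_n}{c}\cdot\frac{c\rho^{n(k+1)}}{1-c\rho^{n(k+1)}}. \tag{4}$$

**Proof:** Equation (3) reads $z_j=b^j-\sum_{i\mid j,\,i\ge2}c^{i-1}z_{j/i}$. Induction gives $|z_j|\le2$. Hence $z_j\ge b^j-2c/(1-c)$, which is positive when $b^j\ge1/e$. Summing absolute values gives

$$\sum_{j\le J}|z_j|\le \frac{b}{1-b}+\frac{c}{1-c}\sum_{j\le J}|z_j|,$$

and $b/(1-b)\le 1/(a\theta)$. Finally, expand both sides of (4) in powers of $\rho^{k+1}$. The series converge absolutely, and their coefficients agree by (3). □

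Let $T=\lceil\ln^2m\rceil$. The *main block* is a $(b\rho,\rho)$-block of weight $W$. For $n\le T$, the $n$-th *side block* is a $(c\rho^n,\rho^n)$-block of weight $W|z_n|/c$.

- **Problem 1** consists of the main block and the side blocks with $z_n<0$.
- **Problem 2** consists of the side blocks with $z_n>0$.

The blocks are independent. Each is preceded and followed by a *separator*, an interval of length $10T$ on which $f=0$. Both problems also contain an independent *mask* of length $o(m)$, described in the Appendix. The main block has length at most $3U$, and the side blocks have total length at most $3m/100$, so everything fits in the window.

The main block alternates so rapidly that its labels are almost independent. The side blocks consist of sparse positive intervals. Equation (4) says that the two problems have the same $\Gamma_k$ to first order, for all $k$ at once. The next two lemmas deal with the fluctuations.

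**LEMMA 5** *With high probability, no stretch of $T$ or more labels within a block has nonnegative sum. Moreover, every block satisfies, for all $0\le k\le T+1$,*

$$\Big|\Gamma_k-\frac{w\sigma q^k}{1-\sigma q^k}\Big|\le T^3\big(\sqrt{m\rho^k}+1\big),$$

*where $(\sigma,q)$ and $w$ are its parameters and weight.*

**LEMMA 6** *There is a random mask on an interval of length $20m/T$ with the following properties in the Poisson model. With high probability its ones lie in pieces of at most $3T$ points, separated by at least $3T$ zeros. Its count vector $\Xi=(n_k)_{k\ge1}$ satisfies $d_{\rm TV}(\Xi+\nu,\Xi)=o(1)$, uniformly over integer vectors $\nu$ with*

$$|\nu_k|\le T^5\big(\sqrt{m\rho^k}+1\big)\ \ (k\le T),\qquad \nu_k=0\ \ (k>T). \tag{5}$$

**Proof of Theorem 1, part 1:** With high probability every separator contains at least $3T$ sample points. By additivity, the count vector of the sample is then $\Xi$ plus the count vectors of the blocks.

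Sum the quantities $w\sigma q^k/(1-\sigma q^k)$ over the blocks of each problem. By (4), the two sums differ by at most $\sum_{n>T}3W\rho^n=o(1)$. Take second differences in $k$ and round to integers. Lemma 5 then gives one deterministic vector $\bar n$ such that, in both problems, the blocks contribute $\bar n+\nu$ with $\nu$ satisfying (5) with high probability.

It remains to check that the mask is nearly independent of the blocks for the true sample. Condition on the target and the sample in the rest of the window, and let $I$ be the number of points there. The number of points in the mask is then binomial with parameters $m-I$ and $\zeta=\Theta(1/T)$. This law is within $\zeta$ of the Poisson law with the same mean (Barbour & Hall, 1984). That mean differs from the length of the mask by $\zeta|I-\mathbf{E}I|$, which is $o(\sqrt{\zeta m})$ in probability. So, up to $o(1)$ in total variation, the mask is independent of the blocks and follows the Poisson model.

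By Lemma 6, the count vector in either problem is within $o(1)$ of $\Xi+\bar n$ in total variation. By Lemma 1, the count vector determines the curve. □

## 6. The Generalization Error in the Two Problems

Define the *advantage* of a hypothesis by

$$\mathrm{adv}(h)=\int_{\{h=1\}}(2f-1)\,dx .$$

On a padded sample, $m\epsilon(d)=m\epsilon(0)-\mathrm{adv}(\tilde h_d)$.

The stretches of a $k$-optimal hypothesis begin and end with ones, so with high probability such a hypothesis vanishes outside the window. The separators and the mask contribute $o(m)$ to its advantage.

Regard each block as part of the stationary process on the line. For fixed $k$, Lemma 2(b) shows that the loads in the sample agree with the loads in that process, except on a set of measure $o(m)$ at the ends of the block. Consider the points of a block with loads $(i,j)$. By the ergodic theorem and Lemma 3, those with $f=1$ and those with $f=0$ have respective measures

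$$\frac{w\sigma}{1-\sigma}\,p_+(i)p_+(j)+o(m),\qquad \frac{w}{1-\sigma}\,p_-(i)p_-(j)+o(m), \tag{6}$$

with high probability. Such estimates may be summed over all blocks. Indeed, $\sum_n|z_n|<\infty$, so the side blocks with $n>n_1$ occupy an arbitrarily small fraction of the domain when $n_1$ is large.

Put $k^*=\lceil K/\theta\rceil$, $k_0=3k^*$ and $\Delta=We^{-K}$.

**LEMMA 7** *In Problem 2, with high probability:*

(a) *$d^*=2N_{k^*}$ is at most $\alpha m$;*

(b) *every $k^*$-optimal hypothesis has advantage at least $10\Delta$;*

(c) *every $k$-optimal hypothesis with $k>k_0$ has advantage at most $\Delta$.*

**Proof:** In (a) and (b) write $k=k^*$. In the $n$-th side block write $q=\rho^n$.

(a) By Lemma 5, up to $o(m)$, the count $N_k=\Gamma_{k-1}-\Gamma_k$ equals

$$\sum_{n:\,z_n>0}\frac{Wz_n\,q^k(1-q)}{(1-cq^k)(1-cq^{k+1})}\ \le\ 3W\theta\sum_n ne^{-nK}\ \le\ \frac{\theta W}{10}\ \le\ \frac{\alpha m}{10}.$$

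(b) By Lemma 2(c), the advantage is at least the measure of $\{f=1,\ R+R'>k\}$ minus the measure of $\{f=0,\ R+R'\ge k\}$, up to $o(m)$. Let $\tau=k(1-\rho)$, so that $\tau\ge K/2$.

For the first measure we use only the block $n=1$. By (2), given $f(x)=1$, the event $R+R'>k$ has probability at least

$$\sum_{i=1}^k\rho^i(1-\rho)\cdot(1-c)\rho^{k+1-i}=(1-c)\,\tau\rho^{k+1}.$$

By (6), the first measure is at least $Wb(1-c)\tau\rho^{k+2}\ge 0.1\,W\tau\rho^k$, up to $o(m)$.

For the second measure, separate the pairs in which one load is zero. In the $n$-th block, given $f(x)=0$,

$$\Pr[R+R'\ge k]\le 2p_-(k)+\frac{c^2(1-q)^2}{Z^2}\sum_{s\ge k}(s-1)q^s\le\frac{cq^k}{(1-c)^2}\Big[2(1-q)+c\big(k(1-q)+1\big)\Big].$$

Since $1-q\le n(1-\rho)$ and $k\ge K$, the bracket is at most $4n\tau/K$. Also $q^k\le\rho^ke^{-(n-1)K}$. By (6), the second measure is at most

$$\frac{8W\tau\rho^k}{K(1-c)^3}\sum_n ne^{-(n-1)K}\le0.01\,W\tau\rho^k,$$

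up to $o(m)$. Finally, $\rho^k\ge e^{-K-1}$, so $0.09\,W\tau\rho^k\ge16\Delta$.

(c) If $x$ is covered by a $k$-optimal hypothesis with $k>k_0$, then one of its loads is at least $3k^*/2$. So the partial sums read from $x$ in one direction reach $3k^*/2$. Because of the separators, they do so inside the block containing $x$. This last event does not depend on $k$. By Lemma 3 and the ergodic theorem, the points with $f=1$ at which it occurs have measure at most

$$\sum_n\frac{2W}{1-c}\cdot2\rho^{3nk^*/2}+o(m)\le5We^{-3K/2}+o(m)<\Delta .\qquad\square$$

**LEMMA 8** *Let $\lambda_0=e^{-8K}/5120$. If $a$ is a small enough absolute constant, then in Problem 1, with high probability, every $d\le\alpha m$ with $\mathrm{lev}(d)\le k_0$ has $\mathrm{adv}(\tilde h_d)\le-\lambda_0W/3$.*

**Proof:** We first show that the budget forces $\mathrm{lev}(d)\ge1/(8\theta)$. This is trivial if $\theta>1/4$. Otherwise let $k=\lfloor1/(4\theta)\rfloor$. By Lemma 5, the main block alone gives

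$$N_k\ge W\Big[\frac1{e^{\theta(k+a)}-1}-\frac1{e^{\theta(k+1+a)}-1}\Big]-o(m)\ge\frac{\theta W}{4\sinh^2(1/2)}-o(m)>\frac{\alpha m}2 .$$

Here we used convexity, $\theta(k+1+a)\le1$ and $\theta W=\alpha m$. So every $d\le\alpha m$ has level at least $k\ge1/(8\theta)$.

By Lemma 1, it now suffices to bound the advantage of all $k$-optimal hypotheses for each of the finitely many $k$ with

$$1/(8\theta)\le k\le k_0\le 4K/\theta .$$

There are three contributions. In the main block $\sigma=b\rho$ and $q=\rho$. For these $k$ we have

$$0.1\le Z\le1,\qquad \tfrac{\theta}{2}e^{-4K}\le p(j)\le10\theta,\qquad 1\le\chi\le1+a,\qquad \tfrac\theta2\le1-\sigma\le2\theta .$$

*Gaps of the main block with $R+R'>k$.* These gaps are entirely covered, and both their loads are positive. By (6), their contribution is, up to $o(m)$,

$$\frac W{1-\sigma}\sum_{i+j>k}\big[\sigma p_+(i)p_+(j)-p_-(i)p_-(j)\big]\le\frac W{1-\sigma}\Big[-b(b-\rho)\sum_{i+j>k}p(i)p(j)+3(\chi-1)p(k)\Big].$$

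The last term accounts for the factor $\chi$ in $p_+(k)$. The sum on the right has $k(k+1)/2$ terms, so it is at least $e^{-8K}/512$. Also $b(b-\rho)\ge\theta/5$. The contribution is therefore at most $-\lambda_0W+60aW$.

*Gaps of the main block with $R+R'=k$.* These are the only gaps of the block on which the choices of $L$ matter. Given the labels to the left of a gap, $R$ has law $p_+$ or $p_-$. So a gap is of this kind with probability $O(\theta)$, and the expected number of such gaps is $O(\theta U)=O(W)$.

A $k$-optimal hypothesis covers a subinterval of each gap. Since $\pi<1/2$, its advantage on a gap with left endpoint $x_0$ is at most

$$\omega=4\sup_{x\text{ in the gap}}\Big|\int_{x_0}^x(f-\pi)\Big| .$$

The process $\int_{x_0}^x(f-\pi)+(f(x)-f(x_0))/\kappa$ is a martingale with jumps of size $1/\kappa$, occurring at rate at most $\kappa$. The length of the gap is an independent exponential variable of mean 1. In the main block $\kappa\ge1/(2a)$. Doob's inequality therefore gives $\mathbf E\,\omega=O(\sqrt a)$, given the label at $x_0$.

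The transition probabilities of the main block are at least $(1-r)\pi\ge 1/10$. So the same bound holds given the labels at both ends of the gap. Given those two labels, the gap is independent of all other labels. By the ergodic theorem, these gaps contribute at most $O(\sqrt a\,W)+o(m)$, with an absolute implied constant.

*Side blocks.* By Lemma 4, those present have $n>1/(a\theta)\ge 1/a$. Their contribution is at most the measure of $\{f=1,\ R+R'\ge k\}$. By Lemma 3 and (6), up to $o(m)$, this is at most

$$\sum_{n>1/a}\frac{2W}{1-c}\cdot2\rho^{nk/2}\le5W\sum_{n>1/a}e^{-n/16}\le85We^{-1/(16a)} .$$

Choose $a$ so that the three positive terms add up to at most $\lambda_0W/2$. The lemma follows. □

## 7. Proofs of the Theorems

Let $\lambda=ca\lambda_0/600$. Since $\theta\ge\sqrt\alpha$,

$$\Delta\ \ge\ \lambda_0W/3\ \ge\ 2\lambda\sqrt\alpha\,m .$$

**Proof of Theorem 1, parts 2 and 3:** Part 2 is Lemma 8. For part 3, Lemma 1 shows that $\tilde h_{d^*}$ is $k^*$-optimal. If $\mathrm{lev}(d)>k_0$, then $\tilde h_d$ is either identically zero or $k$-optimal for some $k>k_0$. Now apply Lemma 7. □

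**Proof of Theorem 2:** The event $E=\{\mathrm{lev}(\tilde d)\le k_0\}$ depends only on the curve and on the coins of the algorithm. Write $\Pr_i$ for probability in Problem $i$. By part 1 of Theorem 1,

$$\Pr\nolimits_1[E]+\Pr\nolimits_2[E^c]\ge1-o(1). \tag{7}$$

By parts 2 and 3, in one of the problems the regret is at least $2\lambda\sqrt\alpha$ with probability at least $1/2-o(1)$. Averaging over that problem gives a fixed target.

For the converse, let $d=\lfloor\alpha m\rfloor$. All candidates lie in $F_d$, and $\tilde h_d$ minimizes training error there. So its regret is at most $2\sup_{h\in F_d}|\hat\epsilon(h)-\epsilon(h)|$. For a class of VC dimension $V$, this supremum has expectation $O(\sqrt{V/m})$ (Devroye & Lugosi, 2001). Here $V=d+1$. □

**Proof of Theorem 3:** Let $S'$ be the training part of the sample, and take $\gamma\le1/2$. By Hoeffding's inequality and a union bound, with high probability CV is within $o(1)$ of the best hypothesis $L(S',d)$ with $d\le\alpha m$.

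In Problem 1, $L(S',0)\equiv0$ with high probability, so $\epsilon_{\rm CV}\le\epsilon(0)+o(1)$.

In Problem 2, $S'$ corresponds to a Poisson process of rate $1-\gamma$. After a change of scale, a $(\sigma,q)$-block of weight $w$ becomes a $(\sigma,q')$-block of weight $(1-\gamma)w$. Here $\sigma<q'\le q$, and $q'\to q$ as $\gamma\to0$. Lemma 5, additivity and (6) apply to these blocks as before.

The count and the two measures estimated in Lemma 7(a,b) are, up to $o(m)$, series over the side blocks. Each term is continuous in $\gamma$ and bounded by the length of its block. By dominated convergence, there is a $\gamma_0(\alpha)>0$ with the following property. For $\gamma<\gamma_0$, with high probability, the complexity $2N_{k^*}$ computed from $S'$ is at most $\alpha m$, and its hypothesis has advantage at least $5\Delta$.

Outside events of probability $o(1)$, then, the curve-based algorithm is worse than CV by at least $2\lambda\sqrt\alpha-o(1)$ on $E$ in Problem 1 and on $E^c$ in Problem 2. Equation (7) and averaging complete the proof. □

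## 8. Conclusions

The weakness of penalties identified by KMNR does not require parity functions, label noise, or ignorance of the hypothesis class. It occurs in the intervals problem, and it persists when the algorithm may use the whole training error curve in any way. Under a fixed budget $\alpha$, the worst-case guarantee available from the curve has the order $\sqrt\alpha$ already given by uniform convergence.

The result has limits. We have not optimized $\lambda$, and the value obtained is extremely small. As in Theorem 6 of KMNR, the targets depend on $m$. They are also irregular, so the result does not rule out a good penalty for the equal-width targets of the original experiments. Finally, it does not cover penalties that use the labels beyond the curve, such as bootstrap or local Rademacher penalties. It shows that any method with vanishing regret on all step functions must use some information from the sample beyond the curve.

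## Appendix: Fluctuations

**Proof of Lemma 5:** Consider a stationary reversible finite chain with second eigenvalue $r\ge0$. The average over $j$ steps of a $[0,1]$-valued function exceeds its mean by $s$ with probability at most $\exp(-2js^2(1-r)/(1+r))$ (León & Perron, 2004).

All our blocks have $r\le\rho$ and $\pi\le\rho/(1+\rho)<1/2$. So a given stretch of length $j$ has nonnegative sum with probability $e^{-\Omega(j)}$, uniformly over the blocks. A union bound over the first $2m$ labels of the chain of each block proves the first claim.

Extend the chain of a block in both directions. Let $\xi_t$ indicate that the event of Lemma 2(a) occurs at $t$ and is decided within $T$ backward steps. Its mean is within $e^{-\Omega(T)}$ of (1), and is at most $\rho^k$. On the event of the first claim, $\Gamma_k$ for the first $N\le2m$ labels is within $T$ of $\sum_{t\le N}\xi_t$.

The covariance of $\xi_s$ and $\xi_t$ is at most $\rho^k$ if $|s-t|\le2T$, and at most $\rho^T$ otherwise. The sum therefore has variance $O(Tm\rho^k+1)$. By Chebyshev's inequality, it deviates from its mean by more than $\frac12T^3(\sqrt{m\rho^k}+1)$ with probability $O(T^{-5})$.

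Apply this for each block, for each $k\le T+1$, and for the two values of $N$ equal to the length of the block plus or minus $T\sqrt m$, rounded and truncated at zero. With high probability the number of points in every block lies between these values. Since $\Gamma_k$ is nondecreasing in $N$, the second claim follows. □

**Proof of Lemma 6:** Put $H=\lceil(\ln\ln m)^2\rceil$ and $\delta=T^{-20}$. The mask consists of positive intervals, each followed by a separator of length $10T$. The following counts are drawn independently.

- For each $\ell=1,\dots,T$, there are $\mathrm{Poi}(m/T^3)$ intervals of length $\ell$.
- For each $i=1,\dots,H$, there are $\mathrm{Poi}(\Lambda_i)$ intervals of length $i\delta$, where $\Lambda_i$ is uniform on $[m^{4/5},2m^{4/5}]$.

With high probability these fit in length $20m/T$; otherwise we leave the mask empty. Also with high probability, no interval contains more than $3T$ points, no interval of the second kind contains more than $T$, and every separator contains at least $3T$.

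An interval containing $k\ge1$ points then contributes one size $k$. So, up to $o(1)$ in total variation, the coordinates of $\Xi$ are independent Poisson variables given $\Lambda$. Those with $k>T$ do not depend on $\Lambda$. For $k\le T$, the mean $\mu_k(\Lambda)$ is at least $m/T^4$, thanks to the intervals of length $k$.

Given $\nu$ satisfying (5), we imitate the shift by $\nu$ with a shift of $\Lambda$. Define

$$\beta_i=e^{i\delta}\sum_{j=i}^H\nu_j\,\delta^{-j}(-1)^{j-i}\binom ji\qquad(1\le i\le H).$$

Since $H\ln(1/\delta)=o(\ln m)$, we have $|\beta_i|\le m^{1/2+o(1)}$. Hence $d_{\rm TV}(\Lambda+\beta,\Lambda)=o(1)$.

By the binomial theorem, $\mu_k(\Lambda+\beta)-\mu_k(\Lambda)$ is the coefficient of $s^k$ in

$$\sum_{j=1}^H\nu_j\Big(\frac{e^{\delta s}-1}{\delta}\Big)^j .$$

The $j$-th power equals $s^j$ plus higher terms, whose coefficients are nonnegative and add up to at most $2H\delta$. So for $k\le T$ the change in the mean is $\nu_k+e_k$, where

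$$|e_k|\le2H\delta\sum_{j\le H}|\nu_j|+|\nu_k|\,\mathbf 1\{k>H\}\le\sqrt m/T^{10}.$$

The last step uses (5) and the fact that $\rho^H$ is smaller than every fixed power of $1/T$.

For an integer $n$ and a real $e$ with $|n|,|e|\le\mu/4$,

$$d_{\rm TV}\big(\mathrm{Poi}(\mu)+n,\ \mathrm{Poi}(\mu+n+e)\big)=O\Big(\sqrt{|n|/\mu}+|e|/\sqrt\mu\Big).$$

To see this for $n\ge0$, write $\mathrm{Poi}(\mu+n)$ as an independent sum $\mathrm{Poi}(\mu)+\mathrm{Poi}(n)$. A unit shift moves $\mathrm{Poi}(\mu)$ by at most $\mu^{-1/2}$ in total variation, and $\mathbf E|\mathrm{Poi}(n)-n|\le\sqrt n$. For $n<0$, exchange the roles of $\mu$ and $\mu+n$. The term in $e$ follows from Pinsker's inequality.

Sum this bound over $k\le T$. It shows that $\Xi+\nu$, given $\Lambda$, is within

$$O\big(Tm^{-1/4+o(1)}+T^{-7}\big)=o(1)$$

of the count vector with intensities $\Lambda+\beta$. Averaging over $\Lambda$ and using $d_{\rm TV}(\Lambda+\beta,\Lambda)=o(1)$ proves the lemma. □

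## References

Arlot, S. (2010). Choosing a penalty for model selection in heteroscedastic regression. arXiv:0812.3141.

Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. arXiv:1901.07277.

Barbour, A. D., & Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 473–480.

Bartlett, P. L., Boucheron, S., & Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, 48, 85–113.

Birgé, L., & Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138, 33–73.

Devroye, L., & Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Ferrari, P. A., & Gabrielli, D. (2020). BBS invariant measures with independent soliton components. *Electronic Journal of Probability*, 25.

Kearns, M., Mansour, Y., Ng, A. Y., & Ron, D. (1997). An experimental and theoretical comparison of model selection methods. *Machine Learning*, 27, 7–50.

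Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47, 1902–1914.

Kuniba, A., Misguich, G., & Pasquier, V. (2020). Generalized hydrodynamics in box-ball system. *Journal of Physics A*, 53, 404001. arXiv:2004.01569.

Lavielle, M. (2005). Using penalized contrasts for the change-point problem. *Signal Processing*, 85, 1501–1510.

León, C. A., & Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability*, 14, 958–970.

Takahashi, D., & Matsukidaira, J. (1997). Box and ball system with a carrier and ultradiscrete modified KdV equation. *Journal of Physics A*, 30, L733–L739.

Takahashi, D., & Satsuma, J. (1990). A soliton cellular automaton. *Journal of the Physical Society of Japan*, 59, 3514–3519.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
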